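\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Free choice of the poles of a single-output Luenberger observer forces linearity on minimal sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

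\begin{document}
\maketitle

\begin{abstract}
A nonlinear Luenberger observer feeds the output to a bank of stable linear filters and inverts the resulting function of the state. General injectivity theorems for this function exclude an exceptional set of poles. We ask when this set is empty for some number of filters, the poles being distinct complex numbers in the open unit disc. We consider continuous, invertible, backward distinguishable discrete-time systems with one output on a compact invariant set. On a minimal set, we prove that the poles which fail to separate a Baire-generic pair of distinct states accumulate exactly at the limit points of the spectrum of the output. Hence a minimal system has an empty exceptional set at some order if and only if it is conjugate to a restriction of a linear system with linear output. For analytic systems whose minimal sets do not lie in a Lebesgue null set, the condition is that all outputs be sums of boundedly many sinusoids. The main step is a theorem on the zeros of power series with uniformly recurrent coefficients.
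\end{abstract}

\section{Introduction}

\subsection{Context}

In Luenberger's construction \cite{Luenberger}, the state of an observable single-output linear system of order $n$ is recovered from $n$ first-order filters of its output. Any distinct stable poles outside the spectrum of the plant can be used. Kazantzis and Kravaris extended the construction locally to nonlinear systems (see \cite{KK} for discrete time), and the resulting observers are often called KKL observers.

The global nonlinear theory leaves less freedom. Under backward distinguishability, Andrieu and Praly \cite{AP} obtained an injective transformation for \emph{almost every} choice of $n+1$ complex poles in a suitable half-plane. Brivadis, Andrieu and Serres \cite{BAS} proved the discrete-time counterpart, and \cite{BABS} treats almost every real filter of order $2n+1$ in continuous time. Under a stronger observability assumption, one can instead take any sufficiently accelerated filter of suitable order \cite{TB}.

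The paper \cite{BAS} also shows that, on a compact invariant set, the transformation exists and is unique for \emph{every} stable filter. Its examples have linear dynamics and polynomial output. There the transformation is rational in the pole, so any sufficiently many distinct poles give injectivity. The same mechanism is at work in the observers for linear systems with unknown parameters of \cite{PIM,AABD}. This suggests a question. For which systems can one replace ``almost every choice of poles'' by ``every choice'', at the price of adding filters?

We answer it for single-output systems on minimal sets, such as a quasi-periodic torus or a limit cycle sampled at an incommensurate period. The replacement is possible only if the system is linear in suitable continuous coordinates. Otherwise, a generic pair of states is confused by infinitely many poles at once, and we determine where these poles accumulate. No smoothness or Diophantine condition is needed. Since every compact invariant set contains minimal sets, this gives a necessary condition in general. To our knowledge, no such converse was known.

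The problem amounts to finding zeros of power series whose coefficients are read along an orbit. Zeros in the disc have been studied for independent coefficients \cite{NNS,DV} and for stationary Gaussian ones \cite{Shirai}, and \cite{BBS} treats entire functions with deterministic multipliers. These results do not cover our series, whose coefficients may be almost periodic. We borrow two ideas. The use of uniform integrability of the logarithm comes from Nazarov, Nishry and Sodin \cite{NNS}; here it is deduced from recurrence instead of independence. The comparison of the series of the past with that of the future is inspired by the work of Breuer and Simon \cite{BS} on natural boundaries, and by the classical Schur--Cohn test.

Section \ref{secps} formulates the question. Section \ref{secres} contains the theorem on zeros and its consequences for observers, and Section \ref{secex} gives examples. We write $\D$ for the open unit disc, $\T$ for the unit circle, $\ell$ for the normalized length on $\T$, and $D(\zeta,\rho)$ for the open disc of center $\zeta$ and radius $\rho$.

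\subsection{Problem statement}\label{secps}

Let $\X\subset\R^n$ be a nonempty compact set, and consider on $\X$ the system
\begin{equation}\label{syst}
x_{k+1}=f(x_k),\qquad y_k=h(x_k).
\end{equation}
The following assumptions are in force throughout.

\begin{assumption}\label{hyp0}
The map $f$ is a homeomorphism of $\X$ onto itself, and $h:\X\to\R$ is continuous.
\end{assumption}

\begin{assumption}[Backward distinguishability]\label{hypback}
If $x\neq x'$, then $h(f^{-i}(x))\neq h(f^{-i}(x'))$ for some $i\geq1$.
\end{assumption}

For $\lambda\in\D$, the unique continuous solution of $T_\lambda\circ f=\lambda T_\lambda+h$ is \cite[Theorem 4]{BAS}
\begin{equation}\label{defT}
T_\lambda(x)=\sum_{i\geq0}\lambda^i h\big(f^{-(i+1)}(x)\big).
\end{equation}
Given distinct poles $\lambda_1,\dots,\lambda_m\in\D$, put $T=(T_{\lambda_1},\dots,T_{\lambda_m})$ and consider
\begin{equation}\label{obs}
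\xi_{k+1}=\diag(\lambda_1,\dots,\lambda_m)\,\xi_k+(1,\dots,1)^\top y_k,\qquad \hat x_k=\Psi(\xi_k).
\end{equation}
This is an \emph{observer} if $\hat x_k-x_k\to0$ for all $(x_0,\xi_0)\in\X\times\C^m$.

\begin{definition}
The set of \emph{blind poles} of a pair $x\neq x'$ is
\[
Z(x,x')=\{\lambda\in\D:\ T_\lambda(x)=T_\lambda(x')\}.
\]
The \emph{exceptional set} $\RR_m$ is the set of $m$-tuples of distinct points of $\D$ for which $T$ is not injective on $\X$.
\end{definition}

Thus $\RR_m=\emptyset$ if and only if every pair has fewer than $m$ blind poles. By Assumption \ref{hypback}, $Z(x,x')$ is the zero set of a nonzero holomorphic function.

A \emph{minimal set} is a nonempty compact set $Y\subset\X$ with $f(Y)=Y$ which has no proper subset with these properties. Every forward or backward orbit in $Y$ is dense in $Y$ and visits each nonempty open subset of $Y$ with bounded gaps. On such sets, an observer with continuous $\Psi$ cannot do without injectivity.

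\begin{theorem}\label{thobs}
If $T$ is injective on $\X$, then \eqref{obs} is an observer for some continuous $\Psi$. Conversely, if \eqref{obs} is an observer with $\Psi$ continuous, then $T$ is injective on every minimal set.
\end{theorem}

\begin{proof}
The first part is the argument of \cite[Theorem 1]{BAS}: extend $T^{-1}$ continuously to $\C^m$, and use $\xi_k-T(x_k)\to0$. For the converse, take $x_0$ in a minimal set and $\xi_0=T(x_0)$. Then $\Psi(T(x_k))-x_k\to0$. Along a subsequence $x_k\to x_0$, so $\Psi(T(x_0))=x_0$.
\end{proof}

Our problem is to decide when $\RR_m=\emptyset$ for some $m$.

\section{Results and comments}\label{secres}

\subsection{The spectrum of the output}

We begin with an elementary sufficient condition, in the spirit of \cite{PIM,AABD}.

\begin{theorem}\label{thsuff}
Assume that there is $d\geq1$ such that every output has the form
\begin{equation}\label{sinus}
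h(f^k(x))=\sum_{j=1}^d\beta_jw_j^k,\qquad k\in\Z,
\end{equation}
where $\beta_j\in\C$ and $w_j\in\T$ may depend on $x\in\X$. Then $\RR_m=\emptyset$ for $m\geq2d$. If the $w_j$ do not depend on $x$, then $\RR_m=\emptyset$ for $m\geq d$.
\end{theorem}

\begin{proof}
We have $T_\lambda(x)=\sum_j\beta_j/(w_j-\lambda)$. For $x\neq x'$, the difference $T_\lambda(x)-T_\lambda(x')$ is therefore a nonzero rational function with a numerator of degree less than $2d$, or less than $d$ in the second case.
\end{proof}

For the converse, fix a minimal set $Y$ and an ergodic invariant probability measure $\mu$ on $Y$. By minimality, $\mu$ has full support. The operator $Ua=a\circ f$ is unitary on $L^2(\mu)$. For $a\in C(Y,\C)$, let $\sigma_a$ be its spectral measure, defined by $\langle U^ka,a\rangle=\int_\T w^k\dd\sigma_a(w)$. The \emph{spectrum} $\Sigma(a)$ is the support of $\sigma_a$, and $\Sigma'(a)$ is the set of limit points of $\Sigma(a)$.

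If $\psi$ is smooth on $\T$, then $\psi(U)a=\sum_k\hat\psi(k)\,a\circ f^k$ is continuous and has spectral measure $|\psi|^2\sigma_a$. Since $\mu$ has full support,
\begin{equation}\label{calc}
\psi(U)a\equiv0\text{ on }Y\quad\Longleftrightarrow\quad\psi=0\text{ on }\Sigma(a).
\end{equation}
In particular $\Sigma(a)$ does not depend on $\mu$. Moreover, $\Sigma(a)$ is finite if and only if $a$ is a finite sum of continuous eigenfunctions of $U$. Indeed, if $\Sigma(a)=\{w_1,\dots,w_d\}$ and $\psi_j(w_i)=\delta_{ij}$, then \eqref{calc} gives $a=\sum_j\psi_j(U)a$ and $(U-w_j)\psi_j(U)a=0$.

\subsection{Existence of zeros}

The next theorem is the core of the paper. It uses only the minimality of $Y$.

\begin{theorem}\label{thzero}
Let $a\in C(Y,\C)$, $\zeta\in\Sigma'(a)$, $0<\rho<1$ and $V=\D\cap D(\zeta,\rho)$. Every nonempty open set $W\subset Y$ contains a point $x$ such that $\lambda\mapsto\sum_{i\geq0}\lambda^ia(f^{-i}(x))$ has a zero in $V$.
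\end{theorem}

We argue by contradiction. In the absence of zeros, the filtered past almost dominates the filtered future on $W$ (Lemma \ref{lemdom}). Since the two have the same mean energy, this inequality is almost an equality (Lemma \ref{lemenergy}). We then show that this leaves room for only finitely many frequencies near $\zeta$.

Put $a_k=a\circ f^k$. For $k\in\Z$ and $l\geq0$, define the following functions of $(x,\lambda)\in Y\times\D$:
\begin{gather*}
F_k=\sum_{i\geq0}a_{k-i}\lambda^i,\qquad G_k=\sum_{i\geq0}a_{k+1+i}\bar\lambda^i,\\
s_l=F_l-\lambda^lF_0=\sum_{i=0}^{l-1}a_{l-i}\lambda^i,\qquad p_l=\sum_{k=1}^l\bar a_k\lambda^k.
\end{gather*}
The polynomials $s_l$ and $p_l$ have the same modulus on $\T$. Let $W_l=W\cap f^{-l}(W)$. Until the end of the proof of Theorem \ref{thzero}, we assume that
\begin{equation}\label{nozero}
F_0(x,\lambda)\neq0\qquad\text{for all }(x,\lambda)\in W\times V.
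\end{equation}
The letter $C$ denotes constants independent of $x$ and $\lambda$.

\begin{lemma}\label{lemnorm}
One can change $a$ and $W$, keeping \eqref{nozero} and $\zeta\in\Sigma'(a)$, so that:
\begin{enumerate}
\item[(N1)] $|a|\leq1$ on $Y$, and $|a|\geq\delta$ on $W$ for some $\delta>0$;
\item[(N2)] $p_q(x,\zeta)\neq0$ for some $q\geq1$ and some $x\in W_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i\geq0$ be the least index such that $a_{-i}\not\equiv0$ on $W$. Then $F_0=\lambda^iF_{-i}$ on $W$. Replacing $W$ by a small open subset of $f^{-i}(W)$ and rescaling $a$, we get (N1).

Suppose that (N2) fails, so that $s_q(\cdot,\zeta)=0$ on $W_q$ for all $q$. For $x\in Y$, set
\[
b(x)=\sum_{i=0}^{l-1}\zeta^ia(f^{-i}(x)),\qquad\text{where $l\geq0$ is such that }f^{-l}(x)\in W.
\]
Two choices $l<l'$ give values differing by $\zeta^ls_{l'-l}(f^{-l'}(x),\zeta)=0$. The open sets $f^l(W)$ cover $Y$, so $b$ is well defined and continuous. It vanishes on $W$ and satisfies $a=b-\zeta\, b\circ f^{-1}$.

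Let $\tilde a=b\circ f^{-1}$. Then $a=(U-\zeta)\tilde a$, so $\zeta\in\Sigma'(\tilde a)$. With obvious notation, $F_0=b+(\lambda-\zeta)\tilde F_0$. Hence
\[
|\tilde a|=|a|\ \text{ and }\ F_0=(\lambda-\zeta)\tilde F_0\ \text{ on }W,\qquad s_q=(\lambda-\zeta)\tilde s_q\ \text{ on }W_q.
\]
After rescaling, $\tilde a$ satisfies \eqref{nozero} and (N1) with the same $W$. Now fix $q\geq1$ with $W_q\neq\emptyset$, and $x\in W_q$. The polynomial $s_q(x,\cdot)$ is nonzero, since its constant term is $a(f^q(x))$. Its degree drops at each replacement of $a$ by $\tilde a$, so (N2) holds after finitely many replacements.
\end{proof}

We now assume (N1) and (N2). The next lemma uses recurrence to show that $F_0$ is rarely very small. We write $\log^\pm t=\max(\pm\log t,0)$.

\begin{lemma}\label{lemlog}
We have
$\displaystyle\sup_{0<r<1}\int_W\int_\T\big(\log^-|F_0(x,rw)|\big)^{5/4}\dd\ell(w)\dd\mu(x)<\infty$.
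\end{lemma}

\begin{proof}
We use Cartan's estimate \cite[Lecture 11]{Levin}: if $g$ is holomorphic on $|z|\leq2eR$, with $|g(0)|=1$ and $|g|\leq M$, and if $0<\eta<1$, then $\log|g|\geq-\log(15e^3/\eta)\log M$ on $|z|\leq R$, outside discs whose radii have sum at most $\eta R$.

Let $J\geq2$ be an integer, and let $s$ be a polynomial of degree less than $J$, with coefficients of modulus at most $1$ and $|s(0)|\geq\delta$. Divide $\T$ into $N=\lceil\sqrt J\rceil$ equal closed arcs. For each such arc $I$, subharmonicity gives
\[
\log\delta\leq\int_\T\log|s|\dd\ell\leq\frac1N\log\max_I|s|+\log J .
\]
So $|s(w_I)|\geq(\delta/J)^N$ at some $w_I\in I$. With $R=2\pi/N$, we have $|s|\leq J(1+2eR)^J\leq e^{C\sqrt J}$ within distance $2eR$ of $w_I$. Apply Cartan's estimate to each $s(w_I+\cdot)/s(w_I)$, with $\eta=J^{-2}$. We obtain
\begin{equation}\label{cartan}
\ell\big\{w\in\T:\ |s(w)|<\exp(-C\sqrt J\log^2J)\big\}\leq CJ^{-2},
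\end{equation}
where $C$ depends only on $\delta$.

Let $t$ be large and $J=\lceil t^{3/2}\rceil$, so that $2e^{-t}$ is below the threshold in \eqref{cartan}. Put
\[
A_w=\{x\in W:\ |F_0(x,rw)|<e^{-t}\}.
\]
The points of $A_w$ which do not return to $A_w$ at any time $1,\dots,J$ form a set whose first $J$ iterates are disjoint. Its measure is at most $1/J$. For any other $x\in A_w$, there is $1\leq j\leq J$ with $x\in W_j$ and $|s_j(x,rw)|<2e^{-t}$. When $x\in W_j$, estimate \eqref{cartan} applies to the polynomial $z\mapsto s_j(x,rz)$. By Fubini's theorem,
\[
\int_\T\mu(A_w)\dd\ell(w)\leq\frac1J+J\cdot CJ^{-2}\leq Ct^{-3/2},
\]
uniformly in $r$. Since $5/4<3/2$, the lemma follows.
\end{proof}

\begin{lemma}\label{lemdom}
There are $\rho'>0$ and $C$ such that, for almost every $x\in W$ and all $\lambda$ in $V'=\D\cap D(\zeta,\rho')$,
\[
|G_0(x,\lambda)|\leq e^{C(1-|\lambda|)}|F_0(x,\lambda)|.
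\]
\end{lemma}

\begin{proof}
\emph{Step 1: a rough bound.} We claim that, for some $C_0\geq1$,
\begin{equation}\label{rough}
\big|\log|F_0(x,z)|\big|\leq\gamma(z):=C_0(1-|z|)^{-3/2},\qquad x\in W,\quad z\in\D\cap D(\zeta,\rho/2).
\end{equation}
The upper bound on $\log|F_0|$ follows from $|F_0|\leq1/(1-|z|)$. The functions $F_0(x,\cdot)$, $x\in W$, form a normal family, have no zero in $V$, and have modulus at least $\delta$ at the origin. By Hurwitz's theorem, their moduli are uniformly bounded below on each compact subset of $V$. It remains to treat $z=(1-\epsilon)w$ with $w\in\T$ and $\epsilon<\rho/8$. The function $\log(2/\epsilon)-\log|F_0|$ is nonnegative and harmonic on the disc of center $(1-\rho/8)w$ and radius $\rho/8-\epsilon/2$. The centers stay in a compact subset of $V$. By Harnack's inequality, its value at $z$ is at most $C\epsilon^{-1}\log(2/\epsilon)$. This proves \eqref{rough}.

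Let $\Omega$ be the part of $\D$ cut off by a small circle orthogonal to $\T$ and surrounding $\zeta$, with $\overline\Omega\subset D(\zeta,\rho/4)$. Apart from two corners, its boundary consists of an open arc $I\subset\T$ containing $\zeta$ and an arc $\Gamma\subset\D$. Let $\omega_\lambda$ be the harmonic measure of $\Omega$ at $\lambda$, and let $\omega$ be one of these measures. Each $\omega_\lambda$ is bounded by a multiple of $\omega$, and has a bounded positive density with respect to $\ell$ on $I$. The corners are right angles, so the density of $\omega_\lambda$ on $\Gamma$ is $O(1-|z|)$. Therefore
\[
u(\lambda)=\int_\Gamma\gamma\dd\omega_\lambda
\]
is finite. It is harmonic in $\Omega$ and vanishes continuously on $I$. By Schwarz reflection,
\begin{equation}\label{ubound}
u(\lambda)\leq C(1-|\lambda|)\qquad\text{for $\lambda\in\D$ close to }\zeta.
\end{equation}

\emph{Step 2: boundary values of the past.} By Lemma \ref{lemlog} and Fatou's lemma, for almost every $x\in W$ there are radii $r_i\to1$ such that $\log^-|F_0(x,r_i\,\cdot)|$ is bounded in $L^{5/4}(\ell)$. Fix such an $x$. For large $i$, \eqref{nozero} gives
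\begin{equation}\label{poisson}
\log|F_0(x,r_i\lambda)|=\int_{\partial\Omega}\log|F_0(x,r_iz)|\dd\omega_\lambda(z),\qquad\lambda\in\Omega.
\end{equation}
By \eqref{rough}, the contribution of $\Gamma$ has modulus at most $u(\lambda)$. The negative part of the integral over $I$ is bounded in $i$. Hence $\int_{\partial\Omega}\log^+|F_0(x,r_iz)|\dd\omega(z)$ is bounded too, and $\log^+|F_0(x,\cdot)|$ has a harmonic majorant in $\Omega$. Thus $F_0(x,\cdot)$ is in the Nevanlinna class of $\Omega$, and has radial limits $F^*(x,w)$ for almost every $w\in I$.

In \eqref{poisson}, apply Fatou's lemma to the positive part of the integral over $I$, and uniform integrability to its negative part. We find that $\log|F^*(x,\cdot)|\in L^1(I,\omega)$ and
\begin{equation}\label{past}
\int_I\log|F^*(x,\cdot)|\dd\omega_\lambda\leq\log|F_0(x,\lambda)|+u(\lambda),\qquad\lambda\in\Omega.
\end{equation}

\emph{Step 3: the future.} The measurable functions $g$ on $I$ with $\int_I\log(1+|g|)\dd\omega<\infty$ form a separable metric space for the distance $\int_I\log(1+|g-g'|)\dd\omega$. The map $x\mapsto F^*(x,\cdot)$ into this space is measurable. Apply Poincar\'e's recurrence theorem to the preimages of a countable base. For almost every $x\in W$, we get a sequence of times $j\to\infty$ along which $f^j(x)\in W$ and $F^*_j:=F^*(f^j(x),\cdot)$ tends to $F_0^*:=F^*(x,\cdot)$ in this space.

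Let $0<\epsilon<1$. For these $j$ and almost every $w\in I$,
\begin{align*}
|p_j(w)|=|F_j^*-w^jF_0^*|&\leq|1-w^j|\,|F_0^*|+|F_j^*-F_0^*|\\
&\leq\big(|1-w^j|+\epsilon\big)\big(|F_0^*|+\epsilon\big)\big(1+\epsilon^{-2}|F_j^*-F_0^*|\big).
\end{align*}
Take logarithms, integrate over $I$ against $\omega_\lambda$, and let $j\to\infty$. The contribution of the third factor tends to $0$, because $\log(1+\epsilon^{-2}t)\leq\epsilon^{-2}\log(1+t)$. By the Riemann--Lebesgue lemma, that of the first factor tends to $\omega_\lambda(I)\int_\T\log(|1-w|+\epsilon)\dd\ell$, which tends to $0$ with $\epsilon$. Hence
\[
\limsup_j\int_I\log|p_j|\dd\omega_\lambda\leq\int_I\log|F_0^*|\dd\omega_\lambda .
\]
Finally, $\log|p_j|$ is subharmonic, it is at most $\gamma$ on $\Gamma$, and $p_j(\lambda)\to\lambda\overline{G_0(\lambda)}$. Together with \eqref{past}, this yields
\[
\log|\lambda G_0(x,\lambda)|\leq\log|F_0(x,\lambda)|+2u(\lambda),\qquad\lambda\in\Omega.
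\]
We conclude by \eqref{ubound}.
\end{proof}

Write $\sigma=\sigma_a$. Let $P_\lambda(w)=(1-|\lambda|^2)/|w-\lambda|^2$ be the Poisson kernel, and put $P[\tau](\lambda)=\int_\T P_\lambda\dd\tau$ for a measure $\tau$. We introduce the two-sided sum $H_k=F_k+\bar\lambda G_k$. It satisfies
\begin{equation}\label{defH}
H_0(x,rw)=\sum_{k\in\Z}r^{|k|}a_k(x)w^{-k},\qquad H_0(\cdot,\lambda)=P_\lambda(U)a.
\end{equation}
Let $R:W\to\{1,2,\dots\}$ be the first return time to $W$, which is bounded. For $k\geq1$, set $\eta_k=\mathbf 1_W\max(R-k,0)\,a_k$. Only finitely many $\eta_k$ are nonzero. Let $\sigma_k$ be the complex measure defined by $\langle U^ja,\eta_k\rangle=\int_\T w^j\dd\sigma_k$, and consider the finite positive measure
\[
\tau=\sigma+\sum_{k\geq1}|\sigma_k|.
\]

\begin{lemma}\label{lemenergy}
For each $l\geq1$ there is $C_l$ such that
\begin{equation}\label{key}
\int_{W_l}\big|\Re\big(p_l(x,\lambda)H_0(x,\lambda)\big)\big|\dd\mu(x)\leq C_l\,P[\tau](\lambda),\qquad\lambda\in V'.
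\end{equation}
\end{lemma}

\begin{proof}
Let $r=|\lambda|$ and $K_k=|F_k|^2-|G_k|^2$. By the spectral theorem,
\begin{equation}\label{energy}
(1-r^2)\int_Y|F_k|^2\dd\mu=(1-r^2)\int_Y|G_k|^2\dd\mu=P[\sigma](\lambda).
\end{equation}
In particular $\int_YK_0\dd\mu=0$. The recursions $F_k=\lambda F_{k-1}+a_k$ and $G_{k-1}=a_k+\bar\lambda G_k$ give
\begin{align*}
K_k-K_{k-1}&=2\Re(\bar a_kH_k)-(1-r^2)\big(|F_{k-1}|^2+|G_k|^2\big),\\
H_k&=\lambda H_{k-1}+(1-r^2)G_{k-1}.
\end{align*}
All the terms carrying the factor $1-r^2$ have $L^1(\mu)$ norm at most $CP[\sigma](\lambda)$. This follows from \eqref{energy}, from $|G_k|\leq1+|G_k|^2$ and from $P[\sigma](\lambda)\geq(1-r^2)\sigma(\T)/4$. Summing over $1\leq k\leq l$, we get
\begin{equation}\label{incr}
\big\|K_l-K_0-2\Re(p_lH_0)\big\|_{L^1(\mu)}\leq C_lP[\sigma](\lambda).
\end{equation}

The sets $f^l(\{x\in W:R(x)>l\})$, $l\geq0$, form a partition of $Y$. Hence
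\[
\int_W\sum_{l=0}^{R-1}K_l\dd\mu=\int_YK_0\dd\mu=0.
\]
Moreover, by \eqref{defH},
\[
\int_W\sum_{l=0}^{R-1}p_lH_0\dd\mu=\sum_{k\geq1}\lambda^k\langle H_0,\eta_k\rangle=\sum_{k\geq1}\lambda^kP[\sigma_k](\lambda).
\]
Since $R$ is bounded, these two identities and \eqref{incr} give $\big|\int_WRK_0\dd\mu\big|\leq CP[\tau](\lambda)$.

For $\lambda\in V'$, Lemma \ref{lemdom} gives $K_0\geq-C(1-r)|F_0|^2$ almost everywhere on $W$. By \eqref{energy}, the negative part $K_0^-$ satisfies $\int_WK_0^-\dd\mu\leq CP[\sigma](\lambda)$. Therefore
\[
\int_{f^{-l}(W)}|K_l|\dd\mu=\int_W|K_0|\dd\mu\leq\int_WR\,(K_0+2K_0^-)\dd\mu\leq CP[\tau](\lambda).
\]
Inserting these bounds into \eqref{incr} proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thzero}]
We show that $\sigma$ is purely atomic near $\zeta$, and that its atoms do not accumulate at $\zeta$. This contradicts $\zeta\in\Sigma'(a)$.

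\emph{Step 1: $\sigma$ is purely atomic near $\zeta$.} Choose $1\leq l<l'$ such that the open set $W_l\cap W_{l'}$ is nonempty, and a small arc $I'\subset\T$ centered at $\zeta$. Put $\lambda=rw$ in \eqref{key} and integrate over $w\in I'$. The right-hand side stays bounded as $r\to1$. By Fatou's lemma, there are $x\in W_l\cap W_{l'}$ and radii $r_i\to1$ such that $\Re(p_lH_0)(x,r_i\,\cdot)$ and $\Re(p_{l'}H_0)(x,r_i\,\cdot)$ are bounded in $L^1(I')$.

Fix this $x$ and let $\Delta=\Im(p_l\,\overline{p_{l'}})$. The identity
\[
\overline{p_{l'}}\,\Re(p_lH_0)-\overline{p_l}\,\Re(p_{l'}H_0)=\mathrm i\,\Delta H_0
\]
shows that $(\Delta H_0)(r_i\,\cdot)$ is bounded in $L^1(I')$. So is $w\mapsto\Delta(w)H_0(x,r_iw)$, because $\Delta(rw)-\Delta(w)=O(1-r)$ and $|H_0|\leq2/(1-r)$.

On $\T$, the function $\Delta$ is a nonzero trigonometric polynomial. Indeed, $p_l$ and $p_{l'}$ have exact degrees $l$ and $l'$ by (N1), and they have the same lowest term, of degree $l_0$ say. The monomial $w^{l'-l_0}$ then occurs in $\overline{p_l}\,p_{l'}$ and not in $p_l\,\overline{p_{l'}}$.

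Let $\chi$ be smooth, supported in $I'$ and equal to $1$ near $\zeta$. Put $\psi=\chi\Delta$ and $b=\psi(U)a$. A subsequence of the measures $\psi(w)H_0(x,r_iw)\dd\ell(w)$ converges weakly to a finite complex measure $\nu$. By \eqref{defH},
\[
b(f^k(x))=\int_\T w^k\dd\nu(w),\qquad k\in\Z.
\]
Let $(\theta_j)$ be the atoms of $\nu$. Let $\mathcal S$ be the set of sequences $(\sum_j\beta_j\theta_j^k)_{k\in\Z}$ with $|\beta_j|=|\nu(\{\theta_j\})|$ for all $j$. It is shift invariant and compact for pointwise convergence. So
\[
Y_0=\big\{x'\in Y:\ (b(f^k(x')))_{k\in\Z}\in\mathcal S\big\}
\]
is closed and invariant. By Wiener's lemma, the Fourier coefficients of the continuous part of $\nu$ tend to $0$ in quadratic mean. They are thus arbitrarily small on arbitrarily long intervals of integers. If $k_i$ are the centers of such intervals, with lengths tending to infinity and bounds tending to $0$, every limit point of $f^{k_i}(x)$ belongs to $Y_0$. By minimality, $Y_0=Y$.

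Hence $b=\sum_j\beta_j$ uniformly on $Y$, where $\beta_j=\lim_N\frac1N\sum_{k=0}^{N-1}\theta_j^{-k}\,b\circ f^k$ is an eigenfunction of $U$. So $\sigma_b=|\psi|^2\sigma$ is purely atomic. As $\psi$ has finitely many zeros near $\zeta$, the measure $\sigma$ is purely atomic near $\zeta$.

\emph{Step 2: the atoms do not accumulate at $\zeta$.} Suppose that distinct atoms $w_j$ of $\sigma$ tend to $\zeta$. By ergodicity, the orthogonal projection of $a$ on $\ker(U-w_j)$ is $\alpha_je_j$, where $|e_j|=1$ almost everywhere and $\alpha_j=\sigma(\{w_j\})^{1/2}>0$. As $r\to1$, the function $\frac{1-r}{1+r}P_{rw_j}$ tends boundedly to the indicator of $\{w_j\}$. Hence $\frac{1-r}{1+r}H_0(\cdot,rw_j)\to\alpha_je_j$ in $L^2(\mu)$, and
\[
\frac{1-r}{1+r}P[\tau](rw_j)\longrightarrow\tau(\{w_j\})=\alpha_j^2+\alpha_j\sum_k|\langle e_j,\eta_k\rangle|.
\]
Take $q$ as in (N2). For large $j$, passing to the limit in \eqref{key} and dividing by $\alpha_j$ gives
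\[
\int_{W_q}\big|\Re\big(p_q(\cdot,w_j)e_j\big)\big|\dd\mu\leq C_q\Big(\alpha_j+\sum_k|\langle e_j,\eta_k\rangle|\Big).
\]
The $e_j$ are orthonormal, so the right-hand side tends to $0$. The integrands are uniformly bounded, so the integrals of their squares tend to $0$ as well. Since $2(\Re z)^2=|z|^2+\Re(z^2)$, this reads
\[
\int_{W_q}|p_q(\cdot,w_j)|^2\dd\mu+\Re\int_{W_q}p_q(\cdot,w_j)^2e_j^2\dd\mu\longrightarrow0.
\]
For large $j$ the eigenvalues $w_j^2$ are distinct, so the $e_j^2$ are orthonormal and tend weakly to $0$. Also, $p_q(\cdot,w_j)\to p_q(\cdot,\zeta)$ uniformly. We conclude that $\int_{W_q}|p_q(\cdot,\zeta)|^2\dd\mu=0$. Since $W_q$ is open and $\mu$ has full support, this contradicts (N2).
\end{proof}

\subsection{Location of the blind poles}

For a minimal set $Y$, write $\Sigma_Y$ and $\Sigma_Y'$ for $\Sigma(h|_Y)$ and $\Sigma'(h|_Y)$. Note that $\Sigma'_Y$ is empty if and only if $\Sigma_Y$ is finite.

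\begin{theorem}\label{thblind}
Let Assumptions \ref{hyp0} and \ref{hypback} hold, and let $Y\subset\X$ be a minimal set.
\begin{enumerate}
\item For all distinct $x,x'\in Y$, every limit point of $Z(x,x')$ belongs to $\Sigma_Y'$.
\item If $\Sigma_Y$ is infinite, then for all $(x,x')$ in a dense $G_\delta$ subset of $Y\times Y$, the set of limit points of $Z(x,x')$ is exactly $\Sigma'_Y$. In particular, for every $m\geq1$, the set $\RR_m$ is nonempty and its closure contains $(\Sigma'_Y)^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. There is no limit point in $\D$. Let $\zeta\in\T\setminus\Sigma_Y'$, and let $\chi$ be smooth on $\T$, equal to $1$ near $\zeta$ and to $0$ on $\Sigma_Y\setminus\{\zeta\}$. On $Y$ we have $T_\lambda=(U-\lambda)^{-1}h$. By \eqref{calc},
\[
T_\lambda=\frac{\chi(U)h}{\zeta-\lambda}+\psi_\lambda(U)h,\qquad\psi_\lambda(w)=\frac{1-\chi(w)}{w-\lambda}.
\]
The smooth function $\psi_\lambda$ depends holomorphically on $\lambda$ near $\zeta$. So $T_\lambda(x)-T_\lambda(x')$ extends meromorphically across $\zeta$. It is not identically zero, hence its zeros do not accumulate at $\zeta$.

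2. Here $Y$ is infinite, so it contains no periodic point. For $\zeta\in\Sigma_Y'$ and $0<\rho<1$, let $O_{\zeta,\rho}$ be the set of pairs of distinct points of $Y$ having a blind pole in $D(\zeta,\rho)$. It is open by Hurwitz's theorem.

To see that it is dense, let $O_1,O_2\subset Y$ be nonempty open sets. Choose $j\geq1$ such that $W=O_1\cap f^{-j}(O_2)$ is nonempty, and put $a=U^{-1}(U^j-1)h$. Then $\sigma_a=|w^j-1|^2\sigma_h$, so $\zeta\in\Sigma'(a)$. Moreover,
\[
\sum_{i\geq0}\lambda^ia(f^{-i}(x))=T_\lambda(f^j(x))-T_\lambda(x).
\]
Theorem \ref{thzero} gives $x\in W$ with $(x,f^j(x))\in O_{\zeta,\rho}$, and this pair lies in $O_1\times O_2$.

Intersect the sets $O_{\zeta,\rho}$ over rational $\rho$ and over $\zeta$ in a countable dense subset of $\Sigma'_Y$. By Baire's theorem and part 1, this is the required dense $G_\delta$ set. Any $m$ distinct blind poles of one of its pairs form an element of $\RR_m$, which gives the last assertion.
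\end{proof}

\begin{remark}
Part 2 need not hold for every pair. Let $f(\theta)=\theta+\alpha$ on $\R/2\pi\Z$, with $\alpha/\pi$ irrational, and $h(\theta)=\sum_{j\text{ odd}}2^{-|j|}e^{\mathrm ij(\theta+\alpha)}$. The spectrum is $\T$. Yet
\[
T_\lambda(0)-T_\lambda(\pi)=2\sum_{j\text{ odd}}\frac{2^{-|j|}}{1-\lambda e^{-\mathrm ij\alpha}}
\]
has positive real part, so the pair $(0,\pi)$ has no blind pole.
\end{remark}

\begin{remark}
Since $h$ is real, $Z(x,x')$ is invariant under conjugation. In part 2, there are therefore exceptional filters with real coefficients of every even order.
\end{remark}

\subsection{Free choice of the poles}

\begin{theorem}\label{thfree}
Let Assumptions \ref{hyp0} and \ref{hypback} hold. If $\X$ is minimal, the following are equivalent.
\begin{enumerate}
\item[(i)] $\RR_m=\emptyset$ for some $m$.
\item[(ii)] For some $m$ and every choice of $m$ distinct poles in $\D$, there is a continuous $\Psi$ for which \eqref{obs} is an observer.
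\item[(iii)] The spectrum $\Sigma_\X$ is finite.
\item[(iv)] There are a continuous injective map $\Phi$ from $\X$ to some $\R^N$, an orthogonal matrix $Q$ and a row vector $L$ such that $\Phi\circ f=Q\Phi$ and $h=L\Phi$.
\end{enumerate}
In that case $\RR_m=\emptyset$ for every positive integer $m\geq\#\Sigma_\X$. If $\X$ is not minimal, (i) and (ii) each imply that (iii) and (iv) hold on every minimal subset of $\X$.
\end{theorem}

\begin{proof}
Let $\X$ be minimal. Theorem \ref{thobs} shows that (i) and (ii) are equivalent, and Theorem \ref{thblind} that (i) implies (iii).

Assume (iii). Then $h=h_1+\dots+h_d$, where $d=\#\Sigma_\X$ and the $h_j$ are continuous with $h_j\circ f=w_jh_j$. (If $d=0$, then $\X$ is a point and there is nothing to prove.) Theorem \ref{thsuff} gives $\RR_m=\emptyset$ for $m\geq d$. To obtain (iv), take $\Phi=(h_1,\dots,h_d)$ with values in $\C^d=\R^{2d}$, $Q=\diag(w_1,\dots,w_d)$ and $Lz=\Re\sum_jz_j$. The value $\Phi(x)$ determines the whole output of $x$, so $\Phi$ is injective by Assumption \ref{hypback}. Conversely, (iv) implies (iii) by diagonalizing $Q$.

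Finally, (i) and (ii) pass from $\X$ to its minimal subsets, which gives the last assertion.
\end{proof}

For analytic systems with enough minimal sets, the conclusion spreads to all trajectories. The hypothesis below holds, for instance, when quasi-periodic tori fill a subset of $\X$ of positive volume, as in KAM theory.

\begin{theorem}\label{thanalytic}
Let Assumptions \ref{hyp0} and \ref{hypback} hold. Assume that $f$ and $h$ are restrictions of real analytic maps defined on $\R^n$, and that the union of the minimal subsets of $\X$ is not a Lebesgue null set. Then $\RR_m=\emptyset$ for some $m$ if and only if there is $d$ such that every output has the form \eqref{sinus}.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thsuff}. Assume that $\RR_m=\emptyset$. Let $E_d$ be the closed set of points $x\in\R^n$ at which the Hankel matrix $(h(f^{i+j}(x)))_{i,j\geq0}$ has rank at most $d$. By Theorem \ref{thfree}, each minimal set is contained in some $E_d$. So one of the $E_d$ has positive measure. The minors of order $d+1$ are analytic and vanish on $E_d$, hence $E_d=\R^n$.

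Let $x\in\X$, and apply this at all the points $f^{-k}(x)$. The shifts of the sequence $(h(f^k(x)))_{k\in\Z}$ then span a complex space of bounded sequences of dimension at most $d$. The shift is an invertible isometry of this space for the supremum norm. It is therefore diagonalizable with eigenvalues in $\T$, which gives \eqref{sinus}.
\end{proof}

\section{Examples}\label{secex}

\subsection{Linear dynamics with continuous output}

On an orbit closure of an orthogonal map, the polynomial outputs studied in \cite[Section 3.1]{BAS} turn out to be the only ones that allow a free choice of the poles.

\begin{proposition}\label{proppoly}
Let $f(x)=Qx$ with $Q$ orthogonal, let $\X$ be the closure of an orbit, and let $h:\X\to\R$ be continuous and satisfy Assumption \ref{hypback}. Then $\RR_m=\emptyset$ for some $m$ if and only if $h$ is the restriction of a polynomial.
\end{proposition}

\begin{proof}
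The set $\X$ is minimal because $f$ is an isometry. Monomials in complex linear coordinates that diagonalize $Q$ are eigenfunctions of $U$, so polynomials have finite spectrum. Conversely, these monomials span a dense subspace of $L^2(\mu)$. A nonzero continuous eigenfunction is thus not orthogonal to one of them. It has the same eigenvalue, so it is proportional to this monomial, by ergodicity and full support. Hence a function with finite spectrum is a polynomial on $\X$. We conclude by Theorem \ref{thfree}.
\end{proof}

Consider the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1$ on the unit circle, sampled exactly with a step $dt$ such that $dt/\pi$ is irrational. The output $x_1^2-x_2^2+x_1+x_2$ of \cite{BAS} has four frequencies, and any four distinct poles give an observer.

Now take the saturated output $\tanh(\epsilon x_1)/\epsilon$, with $\epsilon>0$. The hypotheses of \cite[Theorem 3]{BAS} hold with the whole disc $\D$, so almost every triple of poles gives an observer. But $\theta\mapsto\tanh(\epsilon\cos\theta)$ has complex singularities, so it is not a trigonometric polynomial. Hence $\RR_m\neq\emptyset$ for every $m$, however small $\epsilon$ is.

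\subsection{A sampled limit cycle}

Let $\X$ be the limit cycle of the van der Pol equation $\ddot y-\epsilon(1-y^2)\dot y+y=0$, with $\epsilon>0$ and output $y$. Let $f$ be the flow over a time incommensurate with the period. Then $\X$ is minimal. The past samples determine the periodic function $y(\cdot)$, hence the state $(y,\dot y)$, so Assumption \ref{hypback} holds.

If $y(\cdot)$ were a trigonometric polynomial of degree $N\geq1$, the term $y^2\dot y$ would have degree $3N$ and could not be cancelled in the equation. So $y(\cdot)$ has infinitely many harmonics, which give distinct points of $\Sigma_\X$. By Theorem \ref{thblind}, a generic pair of points of the cycle has infinitely many blind poles.

\subsection{Systems that are not minimal}

An orbit closure of an orthogonal matrix is a finite union of tori, possibly reduced to points. By Theorem \ref{thfree}, if $\X$ contains a minimal Cantor set, then $\RR_m\neq\emptyset$ for every $m$ and every continuous scalar output. (If Assumption \ref{hypback} fails, this is trivial.) This covers every system containing a horseshoe, a Denjoy minimal set or the Feigenbaum attractor.

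On the other hand, linearity on each minimal set cannot be improved to linearity on $\X$. On the annulus $1\leq|x|^2\leq2$ of $\R^2$, let $f$ rotate $x$ by the angle $|x|^2$, and let $h(x)=x_1$. Each output is a single sinusoid, whose amplitude and phase determine $x$. Hence $\RR_4=\emptyset$ by Theorem \ref{thsuff}. Since a continuum of frequencies occurs, no finite-dimensional linear system with linear output generates all these outputs.

\section{Conclusion}

For a continuous, invertible, backward distinguishable system with one output on a minimal set, there are two possibilities. If the output has finite spectrum, the system is linear in suitable coordinates and any sufficiently many distinct poles give an observer. Otherwise, exceptional poles exist at every order, and the blind poles of a generic pair accumulate at all the limit points of the spectrum. The need to exclude some poles is then a property of the system, which no increase of the order can remove.

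The blind poles that we produce are close to the unit circle and need not be real. Our results thus do not restrict designs that use only fast poles or only real ones. Outside the setting of Theorem \ref{thanalytic}, we have not characterized the trajectories that lie in no minimal set. We have also not bounded the number of frequencies in terms of $m$, nor treated several outputs.

\end{document}
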